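# Concentration Inequalities for the Error of Empirical Risk Minimization beyond VC Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

The true error of a histogram rule concentrates at a rate that does not depend on the number of cells. We prove inequalities of this kind for empirical risk minimization over classes in which the decisions are coupled. Regard the error sets of the hypotheses as the vertices of a 0-1 polytope, and let $d$ be the VC dimension of the changes that occur along its edges. We assume 0-1 loss, a finite example space of any size, and a fixed additive rule for breaking ties. For every distribution, the true error after $m$ examples deviates from its mean by $\varepsilon$ with probability at most $3\exp(-cm\varepsilon^3/(d\ln m)^2)$. The parameter $d$ can stay bounded while the VC dimension of the class grows. For unions of $k$ intervals it is at most 4. The exponent is optimal in the worst case up to the logarithms, for $d\ge C$ and $C(d^2/m)^{1/3}\le\varepsilon\le c/d$. If a fixed fraction of the training examples is given uniform random weights, the exponent improves to order $m\varepsilon^2/(d^2\ln^4m)$.

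## 1. Introduction

McAllester and Ortiz (2003) proved that the true error of a histogram rule deviates from its mean by $\varepsilon$ with probability $\exp(-\Omega(m\varepsilon^2))$, whatever the distribution and however many cells there are. A histogram rule is an empirical risk minimizer over all labelings of the cells. Their theorem therefore shows that the error of empirical risk minimization can be predictable even when uniform convergence fails completely. Their proof depends on each cell being decided separately, and they close by asking for methods that handle very unequal probabilities together with strong coupling. Coupling appears as soon as the learner chooses its own cut points, or divides a budget of splits among the leaves of a tree.

This paper gives a general combinatorial condition under which the error concentrates. Adding one example can move an empirical minimizer only along an edge of the convex hull of the class. We call the VC dimension $d$ of these moves the *edge dimension*. It is at most a constant times the VC dimension of the class, it equals 1 for histogram rules and for the missing mass, and it is at most 4 for unions of $k$ intervals. Throughout we assume 0-1 loss, a finite example space, and fixed additive tie-breaking. We bound the probability of a deviation of size $\varepsilon$ by $3\exp(-cm\varepsilon^3/(d\ln m)^2)$. Thus the error of the best-fitting union of $k$ intervals concentrates uniformly in $k$, including values of $k$ proportional to $m$. The same theorem bounds the effect of adversarial changes to the sample.

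The cube is not a defect of the proof. For $d\ge C$ and $C(d^2/m)^{1/3}\le\varepsilon\le c/d$ we give problems whose deviation probability is at least $\exp(-Cm\varepsilon^3/d^2)$. In these problems a shared budget passes the fluctuations of many light cells on to heavy cells that happen to be tied. A small change to the algorithm removes this effect. If a fixed fraction of the examples receives uniform random weights, the exponent is at least of order $m\varepsilon^2/(d^2\ln^4m)$ for every class.

Concentration of the missing mass goes back to McAllester and Schapire (2000). It has been refined by Berend and Kontorovich (2013) and Ben-Hamou et al. (2017), and studied in metric spaces by Maurer (2022). Chatterjee (2014) and van de Geer and Wainwright (2017) prove concentration for the risk of empirical minimizers under convexity or curvature assumptions, which the 0-1 loss does not satisfy in general. Boucheron and Massart (2011) treat the excess empirical risk. Stability arguments (Kearns and Ron, 1999, Bousquet and Elisseeff, 2002, Feldman et al., 2026) compare the true error with an estimate of it, using a bound on VC dimension or on the effect of one example. We know of no earlier distribution-free concentration inequality that covers unions of $k$ intervals uniformly in $k$. Edge directions are an established measure of complexity in combinatorial optimization (Onn and Rothblum, 2004), and the link between Hamming concentration and sample corruption is used by Mahloujifar et al. (2019).

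Both upper bounds rest on one observation. Given that a hypothesis was selected, the probability that an example is pivotal equals the bias that the selection induces at that example. These biases have a common orientation along an edge, so uniform convergence over the edges alone bounds their sum.

Sections 2 and 3 define the edge dimension and bound it in examples. Section 4 explains why standard inequalities do not suffice. Sections 5 and 6 prove the cubic inequality, and Section 7 proves the lower bound. Sections 8 and 9 treat random weights. Section 10 derives a generalization bound for trees.

## 2. The Edge Dimension

Let $\mathcal Z$ be a finite set of examples. None of our bounds depends on its size. We identify a hypothesis with the set $A\subseteq\mathcal Z$ of examples on which it errs, so a class is a nonempty family $\mathcal A$ of sets. For vectors $W,f\in\mathbb R^{\mathcal Z}$ we write $W(f)=\sum_zW(z)f(z)$ and $W(A)=W(1_A)$. The letters $c$ and $C$ denote positive constants that may change from line to line. They are universal unless stated otherwise.

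Let $S$ be a sample of $m\ge3$ examples drawn IID from a distribution $D$, and let $N_S$ be its vector of counts. Fix a vector $b$ for which the numbers $b(A)$, $A\in\mathcal A$, are distinct. Among the sets minimizing $N_S(A)$, the learner selects the one with least $b(A)$. Lexicographic tie-breaking is an example. We write $\hat A(S)$ for the selected set and study its true error

$$L(S)=D(\hat A(S)).$$

We scale $b$ so that $\|b\|_1<1$. The numbers $(N_S+b)(A)$ are then distinct and $\hat A(S)$ minimizes them. These definitions apply to samples of any size.

**Definition 1** *Sets $A,A'\in\mathcal A$ are adjacent if $1_A$ and $1_{A'}$ span an edge of the convex hull of $\{1_B:B\in\mathcal A\}$. In that case we call the vector $e=1_{A'}-1_A$ an edge at $A$. The edge dimension $d$ is the larger of 1 and the VC dimension of $\{A\setminus A': A,A'\text{ adjacent}\}$.*

By Sauer's lemma, the edges have at most $(n+1)^{2d}$ distinct restrictions to any $n$ examples. We need two elementary facts about 0-1 polytopes.

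**Lemma 2** *Suppose that $W$ and $W'$ differ only at $z$, and that each takes distinct values on the members of $\mathcal A$. If their minimizers differ, then the minimizers are adjacent and exactly one contains $z$.*

**Proof** Changing the weight of $z$ preserves the order among the sets that contain $z$, and also among those that do not. So the two minimizers are the unique best sets of these two kinds. At an intermediate weight they tie and are the only minimizers, which makes them adjacent. ■

**Lemma 3** *For $A,A'\in\mathcal A$ there are $\alpha_e\ge0$, indexed by the edges at $A$, with*

$$1_{A'}-1_A=\sum_e\alpha_ee,\qquad \sum_e\alpha_e|e(z)|=|1_{A'}(z)-1_A(z)|\le1. \tag{1}$$

**Proof** A polytope lies in the cone generated by the edges at any vertex. Every edge at $A$ is nonpositive on $A$ and nonnegative outside $A$, so the sum has no cancellation. ■

## 3. Some Classes of Small Edge Dimension

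If $\mathcal A$ has VC dimension at most $v$, where $v\ge1$, then Sauer's lemma gives $d\le Cv$.

Next suppose that $\mathcal Z$ is partitioned into cells, each with its own class of predictors, and that a hypothesis chooses one predictor per cell. An edge of a product of polytopes moves in only one factor. Hence $d$ is the largest edge dimension of a single cell. For a histogram rule, a cell consists of the possible labels of one cluster and $A\setminus A'$ is a single example, so $d=1$. If $\mathcal A$ contains all sets and $b$ is negative, then $L(S)$ is the missing mass, and again $d=1$.

The following classes are not products. The first describes a learner that may refine any $k$ leaves of a tree. The second contains a version of the interval problem of Kearns et al. (1997). It also describes a fixed tree in which each leaf is cut further along its own ordered feature, subject to a common budget.

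**Lemma 4** *The following hold for every $k$.*

*(a) Suppose that each cell has a class of VC dimension at most $v$, where $v\ge1$, in which some predictors are marked as special. The hypotheses using at most $k$ special predictors have $d\le Cv$.*

*(b) Let the inputs form a disjoint union of finite linearly ordered sets. The binary classifiers whose positive set is a union of at most $k$ intervals have $d\le4$.*

**Proof** Take adjacent hypotheses $h,h'$ and divide their disagreement into pieces. In (a) the pieces are the cells where they differ. In (b) they are the maximal intervals on which $h'-h$ is constant and nonzero. For a set $T$ of pieces, let $h_T$ agree with $h'$ on $T$ and with $h$ elsewhere. Let $\kappa(T)$ be the number of special predictors, or of intervals, used by $h_T$. Adding or removing one piece changes $\kappa$ by at most 1, and

$$\kappa(T)+\kappa(T^c)\le2k.$$

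This is immediate in (a). In (b), pad each ordered set with a zero label at both ends and count label changes. On two neighboring points that meet at most one piece, the pair $h_T,h_{T^c}$ is the pair $h,h'$ in some order. If the points lie in different pieces, both $h$ and $h'$ already change label there.

The error vectors of $h_T$ and $h_{T^c}$ have the same midpoint as those of $h$ and $h'$. By adjacency, when $T$ is nonempty and proper, they cannot both be in the class. So one of $\kappa(T),\kappa(T^c)$ is above $k$ and the other is below $k$. With three or more pieces, the nonempty proper subsets are connected under single changes, and a path from $T$ to $T^c$ would pass through the value $k$. Hence there are at most two pieces.

In (a), a shattered set therefore lies within two cells, and Sauer's lemma bounds its size by $Cv$. In (b), list the examples with label 0 in order, followed by those with label 1. Then $A\setminus A'$ is a union of at most two intervals of this list. ■

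## 4. Inadequacy of Standard Inequalities

Some condition on the class is needed, since adding one hypothesis to a histogram class can destroy concentration. Give an input $x_0$ probability $1/3$ and label 1. Spread the remaining probability evenly over $m^3$ inputs with fair coin labels. Take all classifiers with $h(x_0)=0$, together with the constant classifier 1. With probability tending to one, none of the $m^3$ inputs is repeated. The best classifier of the first kind then errs only on the copies of $x_0$, while the constant errs on the examples labeled 0. By symmetry, the true error is $2/3$ or $1/3$, each with probability tending to $1/2$.

For the classes of Lemma 4, uniform convergence gives deviations of order $\sqrt{k/m}$ at best, which is vacuous when $k$ is proportional to $m$. McDiarmid's inequality cannot be applied directly to $L$, because one example can change $L$ by a constant. The reduction of McAllester and Ortiz to an independent sum is also unavailable, because each decision now depends on all the counts.

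We will apply the following standard results to other quantities. Here $t\ge1$.

- **Bounded differences** (McDiarmid, 1989). Suppose that each of $n$ independent variables can change a function by at most $a$. With probability at least $1-\exp(-t)$ the function is within $Ca\sqrt{nt}$ of its mean and of its median. With the same probability, the Hamming distance to a given set of probability at least $1/4$ is at most $C\sqrt{nt}$.
- **The maximal inequality.** If $\zeta$ has independent centered coordinates bounded by $a$, then the maximum of $\langle\zeta,v\rangle$ over $K$ vectors of norm at most 1 has mean at most $a\sqrt{2\ln K}$.
- **Harris's inequality** (Harris, 1960). Conditioning independent bits on a downward closed event does not increase the mean of a nondecreasing function.
- **Freedman's inequality** (Freedman, 1975). Suppose that a martingale has increments bounded by $B$ and conditional variances summing to at most $V$. With probability at least $1-2\exp(-t)$ it ends within $\sqrt{2Vt}+Bt$ of its starting value.

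## 5. A First Result: The Cubic Inequality

Say that $S'$ is *within $\ell$ of* $S$ if $\|N_{S'}-N_S\|_1\le\ell$, that is, if it can be obtained by at most $\ell$ insertions and deletions.

**Theorem 5** *In the setting of Section 2, let $t\ge1$ and $\ell\ge0$. With probability at least $1-\exp(-t)$, every $S'$ within $\ell$ of $S$ satisfies*

$$\big|L(S')-\mathrm E[L(S)]\big|\le C\left(\frac{(\ell+\sqrt{mt})\,d\ln m}{m}\right)^{2/3}. \tag{2}$$

*In particular, for all $\varepsilon>0$,*

$$P\big(|L(S)-\mathrm E[L(S)]|\ge\varepsilon\big)\le3\exp\left(-\frac{c\,m\varepsilon^3}{(d\ln m)^2}\right). \tag{3}$$

The main work is a statement at constant confidence.

**Lemma 6** *Let $\ell\ge\sqrt m$ be an integer. With probability at least $3/4$, every $S'$ within $\ell$ of $S$ satisfies $|L(S')-L(S)|\le C(\ell d\ln m/m)^{2/3}$.*

To deduce Theorem 5, let $\mu$ be a median of $L(S)$. Apply the lemma with radius $\lceil\ell+C\sqrt{mt}\rceil$, and call a sample stable if its conclusion holds. The stable samples with $L\le\mu$ have probability at least $1/4$, as do those with $L\ge\mu$. By bounded differences, with probability at least $1-\exp(-t)$ the sample $S$ is within $C\sqrt{mt}$ of a sample of each kind. Comparing $S'$ with these two samples gives (2) with $\mu$ in place of the mean. Integrating the case $\ell=0$ over $t$ allows us to replace $\mu$ by the mean. Formula (3) is the case $\ell=0$, and is trivial when its exponent is below 1.

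## 6. Proof of Lemma 6

Let $n=2m$. Draw $Z_1,\dots,Z_n$ IID from $D$ and independent fair bits $\sigma_1,\dots,\sigma_n$. Let $S^\sigma$ consist of the $Z_j$ with $\sigma_j=1$, and put $\eta_j=1-2\sigma_j$. We can couple $S$ and $S^\sigma$ so that they are within $3\sqrt m$ of each other except with probability $1/18$. After replacing $\ell$ by $4\ell$, it therefore suffices to prove the lemma for $S^\sigma$ with probability $9/10$.

For a large constant $C_0$, define

$$\Lambda=C_0\sqrt{d\ln m},\qquad \pi=(\Lambda^2\ell/n)^{1/3},\qquad \lambda=\Lambda^2/\pi^2. \tag{4}$$

The goal is a bound of $C\pi^2$. We may assume $\pi\le1$, so that $\lambda\ge2$.

Choose $S'$ within $\ell$ of $S^\sigma$ to maximize the change in $L$, making the choice a function of $N=N_{S^\sigma}$. Put $u=1_{\hat A(S')}-1_{\hat A(S^\sigma)}$. By Lemma 2, $u$ is a sum of at most $\ell$ edges. The optimality of the two sets gives

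$$0\le N(u)\le\ell,\qquad 0\le(N+b)(u)\le\ell. \tag{5}$$

We regard a function $f$ on $\mathcal Z$ also as the vector with coordinates $f_j=f(Z_j)$, and use the Euclidean norm and inner product on $\mathbb R^n$. Given $\sigma$ and $S^\sigma$, the unused examples are IID from $D$. So (5) and Chebyshev's inequality show that, with probability at least $0.98$,

$$m|D(u)|\le|\langle\eta,u\rangle|+C\ell. \tag{6}$$

Since $\ell\le n\pi^2$, it remains to bound $|\langle\eta,u\rangle|$ by $Cn\pi^2$.

From now on we condition on $Z_1,\dots,Z_n$. There are at most $K=(n+1)^{2d}$ distinct edge vectors. Define the seminorm

$$\|y\|_*=\sup\left\{\frac{|\langle y,g\rangle|}{\sqrt k}:\ k\ge1,\ \|g\|\le1,\ g\text{ lies in the span of }k\text{ edges}\right\}.$$

**Lemma 7** *If $C_0$ is large enough then $\mathrm E\|\eta\|_*\le\Lambda/100$. Furthermore, suppose that $f+g$ lies in the span of $\ell$ edges, where $g=\sum_e\alpha_ee$ with $\alpha_e\ge0$. Put $B=\sum_e\alpha_e\|e\|$. For every $y$,*

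$$|\langle y,g\rangle|\le\|y\|_*B,\qquad|\langle y,f\rangle|\le\sqrt2\,\|y\|_*\big(\sqrt\ell\,\|f\|+B\big). \tag{7}$$

**Proof** Let $\Pi$ be an orthogonal projection of rank at most $k$, and let $\gamma$ be a standard Gaussian vector. Then

$$\mathrm E\exp(\|\Pi\eta\|^2/4)=\mathrm E\exp(\langle\Pi\gamma,\eta\rangle/\sqrt2)\le\mathrm E\exp(\|\Pi\gamma\|^2/4)\le2^{k/2}.$$

Hence $P(\|\eta\|_*^2>a)\le\sum_{k\ge1}(\sqrt2K\exp(-a/4))^k$, which gives the bound on the mean.

The first inequality in (7) is the triangle inequality. For the second we use Maurey's sampling argument (Pisier, 1981). The case $B=0$ is immediate. Otherwise, let $\tilde g$ be the average of $\ell$ independent vectors, each equal to $Be/\|e\|$ with probability $\alpha_e\|e\|/B$. Then $\mathrm E\tilde g=g$ and $\mathrm E\|\tilde g-g\|\le B/\sqrt\ell$. The vector $f+g-\tilde g$ has mean $f$ and lies in the span of $2\ell$ edges. Apply the definition of $\|y\|_*$ to it and take expectations. ■

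Now fix a set $A$ that is selected with positive probability. Put $x_j=\sigma_j$ if $Z_j\in A$, and $x_j=1-\sigma_j$ otherwise. For an edge $e$ at $A$, define its slack to be $(N+b)(e)$. This is a constant minus $\sum_j|e_j|x_j$. The set $A$ is selected exactly when all slacks are positive. Thus, given that $A$ is selected, $x$ is uniform on a downward closed set $\Omega\subseteq\{0,1\}^n$.

Let $p_j$ be the conditional probability that flipping $x_j$ leads out of $\Omega$. Flipping matches the points of $\Omega$ having $x_j=1$ with those points having $x_j=0$ whose flip stays in $\Omega$. Therefore $p_j=\mathrm E[1-2x_j\mid\Omega]$. Writing $\bar\eta=\mathrm E[\eta\mid\Omega]$, we obtain the following for every nonnegative combination $f$ of edges at $A$.

$$\sum_jp_j|f_j|=-\langle\bar\eta,f\rangle \tag{8}$$

Let $R=\{j:p_j\le\pi\}$, and let $s_e$ be the number of $j\in R$ with $e_j\ne0$. Write $u=\sum_e\alpha_ee$ as in (1), with coefficients that are functions of $x$. The next lemma limits how much of this decomposition can lie in $R$.

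**Lemma 8** *The variable $\Psi=\sum_e\alpha_e\min\{s_e/\lambda,\sqrt{s_e/\lambda}\}$ satisfies $\mathrm E[\Psi\mid\Omega]\le20\ell$.*

**Proof** All expectations are conditional on $\Omega$. Starting from $x$, visit each $j\in R$ once. Independently with probability $1/\lambda$, propose to flip coordinate $j$, and reject the proposal if it would leave $\Omega$. Each step preserves the uniform distribution on $\Omega$. The expected number of rejections is therefore

$$\sum_{j\in R}p_j/\lambda\le n\pi/\lambda=\ell.$$

Let $\Delta_e$ be the sum of $|e_j|(1-2x_j)$ over all proposed coordinates. This is the slack that $e$ would lose if nothing were rejected. The final slack is positive, so $(\Delta_e)_+$ is at most the initial slack plus the number of rejections in the support of $e$. Multiplying by $\alpha_e$ and using (1) and (5) gives

$$\mathrm E\sum_e\alpha_e(\Delta_e)_+\le2\ell.$$

By (1) we also have

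$$-\mathrm E\sum_e\alpha_e\Delta_e=\frac1\lambda\mathrm E\sum_{j\in R}|u_j|(2x_j-1)\le\frac1\lambda\mathrm E\max_T\sum_{j\in R\cap T}(2x_j-1).$$

Here $T$ ranges over the supports of sums of at most $\ell$ edges, of which there are at most $(K+1)^\ell$. The maximum is nondecreasing in $x$. By Harris's inequality and the maximal inequality, the right side is at most $\Lambda\sqrt{n\ell}/\lambda=\ell\sqrt\pi\le\ell$. Since $|\Delta|=2\Delta_+-\Delta$, we get $\mathrm E\sum_e\alpha_e|\Delta_e|\le5\ell$.

Finally, fix $x$ and let $Y$ be the difference of two independent copies of $\Delta_e$. It is a sum of independent symmetric variables with values in $\{-1,0,1\}$. Its variance $v$ is at least $s_e/\lambda$, and $\mathrm EY^4\le3v^2+v$. Hölder's inequality gives

$$2\,\mathrm E\big[|\Delta_e|\bigm|x\big]\ge\mathrm E|Y|\ge\frac{v}{\sqrt{3v+1}}\ge\frac12\min\{v,\sqrt v\}.$$

The lemma follows. ■

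Call $A$ typical if $\|\bar\eta\|_*\le\Lambda$. By Lemma 7 and the inequalities of Jensen and Markov, the selected set is typical with probability at least $0.99$. Suppose that it is. Split $u=f+g$, where $g$ collects the terms $\alpha_ee$ with $\|e\|^2\ge4\lambda$ and $f$ collects the rest. Let $B$ be the sum of $\alpha_e\|e\|$ over the terms of $g$.

By (8), an edge $e$ at $A$ has at most $\Lambda\|e\|/\pi=\sqrt\lambda\,\|e\|$ nonzero coordinates outside $R$. So the edges in $g$ have $s_e\ge\|e\|^2/2\ge2\lambda$, while those in $f$ have $s_e<4\lambda$. It follows that

$$B\le\sqrt{2\lambda}\,\Psi,\qquad\sum_{j\in R}|f_j|\le2\lambda\Psi.$$

For the remaining coordinates, (8) and (7) give

$$\sum_{j\notin R}|f_j|\le\frac{|\langle\bar\eta,f\rangle|}{\pi}\le\sqrt{2\lambda}\big(\sqrt\ell\,\|f\|+B\big)\le\frac{\|f\|^2}2+\lambda\ell+2\lambda\Psi.$$

Since $|f_j|\le1$, we have $\|f\|^2\le\sum_j|f_j|$. Hence $\|f\|^2\le2\lambda(\ell+4\Psi)$. Applying (7) with $y=\eta$ now yields

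$$|\langle\eta,u\rangle|\le C\|\eta\|_*\sqrt\lambda\,(\ell+\Psi).$$

By Lemmas 7 and 8, with probability at least $0.98$ we have both $\|\eta\|_*\le\Lambda$ and $\Psi\le2000\ell$. The right side is then at most $C\Lambda\sqrt\lambda\,\ell=Cn\pi^2$. Together with (6), this gives $|D(u)|\le C\pi^2$ with probability at least $0.95$, and proves Lemma 6.

## 7. The Cubic Exponent Is Optimal

**Theorem 9** *There are constants $c,C,C'$ such that, whenever $d\ge C$ and $C(d^2/m)^{1/3}\le\varepsilon\le c/d$, there are a class of edge dimension at most $d$, a tie-breaking vector, and a distribution with*

$$P\big(|L(S)-\mathrm E[L(S)]|\ge\varepsilon\big)\ge\exp(-C'm\varepsilon^3/d^2).$$

**Proof** We use a class of the form in Lemma 4(a), with parameters $h$, $\beta$ and $k$ to be chosen. Put $s=m/(3h)$. The example space has three parts, each of probability $1/3$.

- There is one idle example, on which no hypothesis errs.
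- There are $m$ light cells, each consisting of one example of probability $1/(3m)$. The ordinary predictor errs on it and the special predictor does not.
- There are $h$ heavy cells, each of probability $s/m$. Each has $J_\beta$ ordinary and $J_{2\beta}$ special predictors. An example is a bit vector listing which predictors err. Its bits are independent, with means $1/2+\beta$ for ordinary predictors and $1/2+2\beta$ for special ones.

Ties are broken in favor of special predictors in heavy cells and ordinary predictors in light cells. To arrange this, set $b=-1$ on the light examples and on each heavy example where one special predictor errs alone. Set $b=0$ elsewhere, perturb slightly, and rescale.

For $\gamma\in\{\beta,2\beta\}$ put

$$u_\gamma=s^{-1/2}(1-4\gamma^2)^{s/2},\qquad J_\gamma=\lceil\beta/u_\gamma\rceil.$$

Assume for now that $\beta$ is below a small constant, that $\beta^2s\ge1$, and that $\beta^2\sqrt s\le1$. Then $J_\gamma\le2\beta/u_\gamma$ and $\ln J_\gamma\le C\beta^2s$. By Lemma 4 the edge dimension is at most $C_1\beta^2s$.

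We first show that a heavy cell is tied with probability at least $c_1\beta$, meaning that its best ordinary and best special predictors make equally many training errors. With probability at least $3/4$, the number $M$ of examples in the cell is within $2\sqrt s$ of $s$. Fix such an $M$, and let $q(j)$ be the binomial probability of $j$ errors in $M$ trials at rate $1/2+\gamma$. By Stirling's formula and $\beta^2\sqrt s\le1$, the value $q(\lfloor M/2\rfloor)$ is within constant factors of $u_\gamma$. Also

$$\frac{q(j-1)}{q(j)}=\frac{j}{M-j+1}\cdot\frac{1-2\gamma}{1+2\gamma}.$$

For $j\le M/2$ this ratio is at most $1-2\beta$. In the window $M/2-1/\beta\le j\le M/2$ it is at least $1-C\beta$. Thus $q(j)\ge cu_\gamma$ in the window, and $Q=\sum_{j\le M/2}q(j)\le\min\{3/4,Cu_\gamma/\beta\}$. The least of $J_\gamma$ error counts therefore equals a given $j$ in the window with probability at least

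$$J_\gamma\,q(j)(1-Q)^{J_\gamma-1}\ge c\beta.$$

The two minima are independent given $M$. Summing over the window proves the claim.

Let $U$ be the number of light cells that occur in the sample. Let $V$ be the number of heavy cells in which the best special predictor is strictly better than the best ordinary one, and let $T$ be the number of tied heavy cells. With $\theta=c_1\beta h$ we have $\mathrm ET\ge\theta$. Choose $k=\lceil\mathrm EU+\mathrm EV+\theta/4\rceil$. Whenever $U+V\le k\le U+V+T$, the learner uses special predictors in exactly $U$ light cells and $k-U$ heavy cells. In that case

$$L(S)=\text{constant}-\frac{\beta s+1/3}{m}\,U. \tag{9}$$

Now take $\beta=C_2\sqrt\varepsilon$, and choose $h$ so that $d/(2C_1)\le\beta^2s\le d/C_1$. For any fixed $C_2$, suitable constants in the theorem make this possible and ensure our assumptions on $\beta$ and $s$. They also make $\theta^2/m$, which is of order $m\varepsilon^3/d^2$, as large as we wish.

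Obtain $D'$ from $D$ by multiplying the light probabilities by $1-\theta/m$ and giving the difference to the idle example. Sampling from $D'$ lowers $\mathrm EU$ by an amount between $\theta/5$ and $\theta/3$, and leaves $\mathrm EV$ and $\mathrm ET$ unchanged. We continue to evaluate $L$ under $D$.

Each of $U,V,T$ has bounded differences. So under either sampling distribution, with probability at least $3/4$, all three are within $\theta/50$ of their means. Call these events $\mathcal E$ and $\mathcal E'$. Formula (9) holds on both. The values of $L$ on the two events are separated by at least $0.16\,\theta\beta s/m=0.16\,c_1\beta^2/3$, which is at least $2\varepsilon$ when $C_2$ is large. Hence $|L-\mathrm EL|\ge\varepsilon$ throughout one of them.

The KL-divergence from the sample law under $D'$ to that under $D$ is at most $m\chi^2(D'\|D)\le\theta^2/m$. By the data processing inequality, $\mathcal E'$ has probability at least $\exp(-\frac43(\theta^2/m+\ln2))$ under $D$. Both events therefore have the required probability. ■

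## 8. A Second Result: Random Weights

Fix $\rho\in(0,1/2]$. Independently give each training example weight 1 with probability $1-\rho$, and otherwise a weight uniform on $(0,1)$. Select the hypothesis of least weighted training error, breaking ties by $b$, and let $\tilde L$ be its true error. Constants in this section and the next may depend on $\rho$.

**Theorem 10** *In the setting of Section 2, with probability and expectation taken over the sample and the weights, we have the following for all $\varepsilon>0$.*

$$P\big(|\tilde L-\mathrm E\tilde L|>\varepsilon\big)\le3\exp\left(-\frac{c_\rho\,m\varepsilon^2}{d^2\ln^4m}\right) \tag{10}$$

We again use $n=2m$ examples $Z_j$. Their independent weights $\omega_j$ are 0 with probability $1/2$ and otherwise have the distribution above. At the end we will condition on exactly $m$ weights being nonzero. Let $W(z)$ be the total weight on $z$.

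It suffices to treat the minimizer $\hat A$ of $W+b$ for each scaling of $b$ with $\|b\|_1<1$. Indeed, as the scale tends to zero this minimizer eventually equals the one in the theorem, and (10) passes to the limit. Almost surely the values $(W+b)(A)$ are distinct, also after any one weight is set to 0 or 1.

Put $w=n\mathrm E\omega_1=m(1-\rho/2)$ and $\Gamma(f)=wD(f)-W(f)$. The training error has bounded differences, so the task is to control $\Gamma(\hat A)$. We will replace $\Gamma$ by a function whose jumps along edges are always small.

For a list $E$ of edges, let $\phi_E(z)$ be the first nonzero value $e(z)$ in the list, or 0 if there is none. Let $\mathcal C_r$ consist of the nonzero level sets of $\phi_E-\phi_{E'}$, where $E$ has $r$ edges and $E'$ is a sublist. This class has at most $4\cdot2^r(2n+1)^{2dr}$ traces on $2n$ examples.

We use the relative deviation bound of Vapnik and Chervonenkis (see Boucheron et al., 2005, Theorem 5.1). For a class with at most $M$ traces on $2k$ points, it implies that with probability at least $1-\delta$, every set of probability $p$ receives $kp\pm(2\sqrt{kpa}+4a)$ of $k$ IID points, where $a=\ln(8M/\delta)$. Take $\Lambda=C_0\sqrt{d\ln m}$ and a fixed set $J$ of $k$ indices. A union bound over $r$ shows that, with probability at least $1-n^{-2}$,

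$$\Big|\#\{j\in J:Z_j\in B,\ \omega_j\in I\}-kD(B)P(\omega_1\in I)\Big|\le\Lambda\sqrt{rkD(B)}+r\Lambda^2 \tag{11}$$

for all $r\ge1$, all $B\in\mathcal C_r$, and all intervals $I$.

Fix $1\le t\le n$ and an integer $h\ge0$ with $n/t\le4^h<4n/t$. Let $D_e$ be the probability of the support of an edge $e$. For a large constant $C_1$, assign $e$ the length

$$\operatorname{len}(e)=C_1\min\big\{\Lambda^2+\Lambda\sqrt{nD_e},\ 2^h\Lambda^2\big\}.$$

Let $\operatorname{dist}$ be the resulting shortest path distance on $\mathcal A$.

**Lemma 11** *With probability at least $1-n^{-2}$, all $A,A'\in\mathcal A$ satisfy $|\Gamma(A)-\Gamma(A')|\le\operatorname{dist}(A,A')+C\sqrt{nt}$.*

**Proof** Assume (11) with $k=n$. Integrating over the intervals $(a,1]$ gives $|\Gamma(B)|\le\Lambda\sqrt{rnD(B)}+r\Lambda^2$ for $B\in\mathcal C_r$.

Let $E_0$ list the edges of a path from $A$ to $A'$. For $1\le i\le h+1$, let $E_i$ be the sublist with $nD_e>4^{i-1}\Lambda^2$. Let $r_i$ be the number of edges in $E_i$. Let $f_i(z)$ be the average of the first and last nonzero values at $z$ in $E_i$, or 0 if there are none. Along the full path the nonzero values alternate in sign, so $f_0=1_{A'}-1_A$.

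For $i\le h$, the function $f_i-f_{i+1}$ is a combination, with bounded coefficients, of at most eight sets in $\mathcal C_{r_i}$. These sets lie in the supports of the edges of $E_i\setminus E_{i+1}$, so each has probability at most $r_i4^i\Lambda^2/n$. Thus

$$|\Gamma(f_i-f_{i+1})|\le Cr_i2^i\Lambda^2.$$

For the last function we have

$$|\Gamma(f_{h+1})|\le C\big(\Lambda\sqrt{r_{h+1}n}+r_{h+1}\Lambda^2\big)\le Cr_{h+1}2^h\Lambda^2+Cn2^{-h}.$$

Add these bounds. Each edge contributes a geometric sum, which is at most its length when $C_1$ is large. Finally, $n2^{-h}\le\sqrt{nt}$. ■

We now take the usual Lipschitz envelope

$$G_A=\min_{B\in\mathcal A}\big(\Gamma(B)+\operatorname{dist}(A,B)\big),\qquad G=G_{\hat A}.$$

Always $|G_A-G_{A'}|\le\operatorname{dist}(A,A')$, and changing one pair $(Z_j,\omega_j)$ changes each $G_A$ by at most 1. The nonnegative variable $\max_A(\Gamma(A)-G_A)$ has bounded differences, and its median is at most $C\sqrt{nt}$ by Lemma 11. So with probability at least $1-\exp(-t)$,

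$$0\le\Gamma(\hat A)-G\le C\sqrt{nt}. \tag{12}$$

Let $\hat A_j^0$ and $\hat A_j^1$ be the minimizers when $\omega_j$ is set to 0 and to 1. By Lemma 2 they are equal or adjacent, and $\hat A$ is one of them. Let $X_j$ be the length of the edge between them, or 0 if they are equal. Note that $X_j$ does not depend on $\omega_j$. Let $\mathcal F_j$ be generated by the first $j$ pairs.

**Lemma 12** *Almost surely, with $k=n-j+1$,*

$$\mathrm E\big[\,\mathrm E[X_j\mid\mathcal F_j]^2\bigm|\mathcal F_{j-1}\big]\le C\Lambda^4n/k.$$

Before proving this lemma we complete the proof of Theorem 10. Let $G^{(j)}$ be the value of $G$ when $\omega_j$ is set to 0. It does not depend on the $j$th pair, and $|G-G^{(j)}|\le1+X_j$. The $j$th increment of the martingale $\mathrm E[G\mid\mathcal F_j]$ is therefore obtained by centering $\mathrm E[G-G^{(j)}\mid\mathcal F_j]$ given $\mathcal F_{j-1}$.

These increments are at most $C2^h\Lambda^2\le C\Lambda^2\sqrt{n/t}$ in absolute value. By Lemma 12 their conditional variances sum to at most $C\Lambda^4n\ln n$. Freedman's inequality gives $|G-\mathrm EG|\le C\Lambda^2\sqrt{nt\ln n}$ with probability at least $1-2\exp(-t)$. Now write

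$$wD(\hat A)=G+\big(\Gamma(\hat A)-G\big)+\min_A(W+b)(A)-b(\hat A).$$

The second term is controlled by (12), the third has bounded differences, and the fourth is bounded by 1. So $D(\hat A)$ lies in a fixed interval of length $C\Lambda^2\sqrt{t\ln m/m}$ except with probability $4\exp(-t)$. For $t>n$ this is trivially true.

Exactly $m$ weights are nonzero with probability at least $1/(2\sqrt m)$. Condition on this event and replace $t$ by $Ct\ln m$. For every $t\ge1$ we find that $\tilde L$ lies in a fixed interval of length $Cd\ln^2m\sqrt{t/m}$ with probability at least $1-\exp(-t)$. Each such interval contains the median. Integrating over $t$ replaces the median by the mean, and gives (10).

## 9. Proof of Lemma 12

Condition on $\mathcal F_{j-1}$ throughout. Let $J=\{j,\dots,n\}$, and for $i\in J$ put $g_i=\mathrm E[X_i\mid Z_J]$. By Jensen's inequality and exchangeability, it suffices to show

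$$\mathrm E\left[\frac1k\sum_{i\in J}g_i^2\right]\le C\Lambda^4n/k. \tag{13}$$

Let $\tau$ record, for each $i\in J$, whether $\omega_i$ is 0, 1, or fractional. For an edge $e$, let $k_e$ count the $i\in J$ with $e_i\ne0$, and let $F_e$ be the set of those whose weight is fractional. Call $e$ large if $kD_e\ge C_2\Lambda^2$. If $C_2$ is large enough, (11) shows that with probability at least $1-n^{-2}$ all large edges satisfy

$$k_e\le2kD_e,\qquad|F_e|\ge\rho kD_e/4. \tag{14}$$

This event depends only on $Z_J$ and $\tau$.

Since $X_i$ does not depend on $\omega_i$, we have $g_i=(2/\rho)\,\mathrm E[X_i1\{0<\omega_i<1\}\mid Z_J]$. Split this expectation into three parts. Edges that are not large have length at most $C\Lambda^2\sqrt{n/k}$, so their part satisfies (13). The part where (14) fails also satisfies (13), because every length is at most $C\Lambda^2\sqrt n$. Call the remaining part $g_i'$. To bound it we fix $Z_J$.

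Take adjacent sets $A,A'$ with $e=1_{A'}-1_A$. We claim that

$$\nu(A,A',\tau)=P\big(\{\hat A_i^0,\hat A_i^1\}=\{A,A'\}\bigm|\tau\big)$$

is the same for all $i\in F_e$. In the cube of fractional weights, consider the set where the minimizers are exactly $A$ and $A'$. Up to null sets, the displayed event says that the other fractional weights lie in the projection of this set along coordinate $i$. The set lies in the hyperplane $(W+b)(e)=0$, whose coefficients on $F_e$ are all $\pm1$. Its projections along these coordinates therefore have equal volume, which proves the claim. This is the step that needs continuous weights. If $F_e$ is empty we set $\nu=0$.

Let $q_i(A)$ be the probability that exactly one of $\hat A_i^0,\hat A_i^1$ equals $A$. Then

$$q_i(A)=\frac2\rho\sum_{A'}\mathrm E\big[\nu(A,A',\tau)1\{i\in F_e\}\big]. \tag{15}$$

There is also an analogue of (8). The indicator of $\hat A=A$ is nonincreasing in $\omega_i$ when $Z_i\in A$, and nondecreasing otherwise. Define the independent, centered, bounded variables

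$$\zeta_i=\frac{1\{\omega_i=0\}}{P(\omega_i=0)}-\frac{1\{\omega_i=1\}}{P(\omega_i=1)}.$$

For every edge $e$ at $A$, monotonicity gives $q_i(A)|e_i|=-e_i\,\mathrm E[\zeta_i1\{\hat A=A\}]$. Let $Y$ be the maximum of $|\sum_{i\in J}\zeta_ie_i|/\sqrt{k_e}$ over all edges with $k_e>0$, and put $y_A=\mathrm E[Y1\{\hat A=A\}]$. Summing over $i$, and applying the maximal inequality to $Y$, we obtain

$$\sum_{i\in J}q_i(A)|e_i|\le y_A\sqrt{k_e},\qquad\sum_Ay_A=\mathrm EY\le C\Lambda. \tag{16}$$

Take any $v_i\ge0$ with $\sum_{i\in J}v_i^2=k$. Suppose that $\nu(A,A',\tau)>0$, so that $q_i=q_i(A)$ is positive on $F_e$. Two applications of Cauchy-Schwarz, with all sums over $F_e$, give

$$|F_e|\sum v_i\le\Big(\sum q_i\Big)\Big(\sum\frac1{q_i}\Big)^{1/2}\Big(\sum\frac{v_i^2}{q_i}\Big)^{1/2}\le y_A\sqrt{k_e}\sum\frac{1+v_i^2}{q_i}.$$

A large edge has length at most $C\Lambda\sqrt{nD_e}$. If (14) holds, it follows that

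$$\operatorname{len}(e)\sum_{i\in F_e}v_i\le C\Lambda\sqrt{n/k}\;y_A\sum_{i\in F_e}\frac{1+v_i^2}{q_i(A)}.$$

Multiply by $(2/\rho)\nu(A,A',\tau)$, sum over the large edges at $A$, and average over the $\tau$ satisfying (14). By (15) the denominators cancel. Summing over $A$ and using (16) gives

$$\sum_{i\in J}v_ig_i'\le C\Lambda\sqrt{n/k}\,\sum_Ay_A\sum_{i\in J}(1+v_i^2)\le C\Lambda^2\sqrt{nk}.$$

Taking $v$ proportional to $g'$ shows that $\sum_i(g_i')^2\le C\Lambda^4n$. This proves (13) and Lemma 12.

## 10. Conclusions and Future Work

We have shown that small edge dimension is enough for the error of empirical risk minimization to concentrate, however large the VC dimension. The worst-case exponent is cubic in the deviation, and random weights make it quadratic.

McAllester and Ortiz sought tree bounds that charge for the description of a structure but not for its leaves. Theorem 5 gives such a bound, at a slower rate than the square root they had in mind, even when cut points or refined leaves are chosen from the data as in Lemma 4. Let $T$ range over the words of a prefix-free code. Suppose that each word describes a class on $\mathcal Z$ of edge dimension at most $d$, together with its tie-breaking vector. For $0<\delta<1$ put

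$$t_T=(\ln2)|T|+\ln(3/\delta),\qquad\varepsilon_T=\left(\frac{(d\ln m)^2\,t_T}{m}\right)^{2/7}.$$

When $\varepsilon_T\le1$, set aside the last $\ell=\lceil t_T/\varepsilon_T^2\rceil\le m$ examples. Let $\hat L_T$ be the error rate on them of the minimizer trained on the others.

**Corollary 13** *With probability at least $1-\delta$, for every $T$ with $\varepsilon_T\le1$, the minimizer retrained on the whole sample satisfies $|L_T(S)-\hat L_T|\le C\varepsilon_T$.*

**Proof** We have $(\ell+\sqrt{mt_T})\,d\ln m/m\le C\varepsilon_T^{3/2}$. By (2), retraining changes the true error by at most $C\varepsilon_T$, except with probability $\exp(-t_T)$. By Hoeffding's inequality, $\hat L_T$ is within $\varepsilon_T$ of the error before retraining, except with probability $2\exp(-t_T)$. Sum over $T$ using Kraft's inequality. ■

Several questions remain. We have not shown that small edge dimension is necessary for a given class to concentrate. For histogram rules the inequality of McAllester and Ortiz is stronger than ours, and it would be useful to know which coupled classes share its quadratic exponent without random weights. We do not know whether the logarithms can be removed, or whether $d^2$ is needed in (10). Finally, both upper bounds use the absence of cancellation in (1), which is a property of 0-1 polytopes. Real-valued losses, such as the cross-entropy of a language model, will need a replacement for it.
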